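# The number of function evaluations in an Inexact-Newton step for reducible systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of $n$ equations is reducible if a common renumbering of its equations and unknowns makes it block lower triangular. Let $b$ be the order of the largest block. We determine what this structure is worth when the Jacobian is accessible only through matrix-vector products or differences of function values. We work in real arithmetic, with a given bound $M$ on the norms of the Jacobian and its inverse.

If the blocks are known, fewer than $b+2\sqrt n$ products give an Inexact-Newton step with any positive forcing term, however dense or ill-conditioned the Jacobian is. If they are unknown, a randomized method does the same with $O(b\log n+\sqrt n\log^2 n)$ products. For large $M$ and forcing terms at most $1/2$, every method needs $\Omega(b+\sqrt n)$ products in the worst case, and deterministic methods need $\Omega(n)$ when the blocks are unknown. An exact Newton step needs at least $n-1$ products, even for triangular systems.

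We deduce a derivative-free method that converges globally and quadratically, with probability one, when the Jacobian is nonsingular and locally Lipschitz and the initial level set is bounded. The methods use vectors with widely graded entries, and the precision this requires is not counted.

**Keywords.** Nonlinear systems, Inexact-Newton methods, reducible systems, Jacobian-free methods, oracle complexity. AMS: 65H10, 65F10, 68Q25

## 1 Introduction

Suppose that we wish to solve

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$. The system is *reducible* if, after equations and unknowns are renumbered by the same permutation, it reads

$$F_1(x_1)=0,\quad F_2(x_1,x_2)=0,\quad\ldots,\quad F_m(x_1,\ldots,x_m)=0, \tag{2}$$

with $x_i$ and $F_i$ of dimension $n_i$. We write $b=\max_i n_i$. Implicit time stepping and cascades of models lead to systems of this kind, often with $b\ll n$.

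Dennis, Martínez and Zhang [8] studied local methods that treat the blocks of (2) in turn. Krejić and Martínez [16] allowed inexact linear solves and obtained global convergence. They closed by asking whether one iteration or several should be spent on each block. Behind that question lies a more basic one: how much cheaper is a reducible system than a general one?

Both papers take the partition as given and evaluate each $F_i$ separately. We answer the basic question in the Jacobian-free setting [15], where $F$ is a black box that is evaluated as a whole and the partition may be unknown. The Jacobian $A=F'(x)$ is then available only through products $Av$, each approximated by one evaluation of $F$. With $c=-F(x)$, an Inexact-Newton step [7] with forcing term $\eta$ is a vector $d$ such that

$$\|Ad-c\|\le\eta\|c\|. \tag{3}$$

For general matrices the worst-case number of products is of order $n$; see [3] for randomized methods. The standard techniques do no better on a triangular matrix, where $b=1$. Forward substitution spends one product per unknown, and GMRES may take $n$ steps. Estimating the Jacobian as in [6, 17] takes at least as many products as there are nonzeros in its fullest row. Tarjan's algorithm [20] finds an unknown partition, but it needs the nonzero pattern, and the probing methods that supply this pattern [12] rely on sparsity.

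We prove the following worst-case counts for (3), over matrices with $\|A\|,\|A^{-1}\|\le M$. The upper bounds hold for every given $M$. The lower bounds hold for $M\ge2^{n+1}$, and some of them for much smaller $M$. Randomized methods must succeed with probability $2/3$.

| Partition | Methods | Forcing term | Number of products |
|---|---|---|---|
| known | deterministic or randomized | $0<\eta\le1/2$ | $\Theta(b+\sqrt n)$ |
| unknown | randomized | $0<\eta\le1/2$ | $\Omega(b+\sqrt n)$ and $O(b\log n+\sqrt n\log^2n)$ |
| unknown | deterministic | $0<\eta\le1/2$ | $\Theta(n)$, even for $b=1$ |
| known | deterministic or randomized | $\eta=0$ | at least $n-1$, even for $b=1$ |

Thus, for small blocks, reducibility lowers the cost from $n$ to about $\sqrt n$, even if the blocks are not known. Inexactness is indispensable for this gain, and so is randomization when the blocks are hidden. We also find the block triangular form itself with $O(b\log n+\sqrt n\log^2n)$ products, given bounds on the sizes of the nonzero entries. We know of no earlier bound of order smaller than $n$, for either task, that covers dense and ill-conditioned triangular matrices.

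Several of the ingredients have a history. Bini [2] used geometric diagonal scaling to invert triangular Toeplitz matrices approximately. Graph problems in the matrix-vector model were studied in [19, 1], where the emphasis is on undirected connectivity. Our ordering procedure uses random labels as in Cohen [5], random pivots as in [11] and a random radius as in [4]. Searches of limited depth are central to the parallel reachability algorithms of [10, 14]; those algorithms read individual arcs, which our oracle does not allow. The dyadic schedule of Lemma 5 is that of [13], here run for many searches at once. Lemma 6 is a continuous counterpart of pointer-chasing bounds such as [18].

Section 2 treats a known partition, and Section 3 shows how to find an unknown one. The lower bounds are proved in Section 4. Section 5 gives the resulting method for (1) and its convergence. Limitations and open questions are collected in Section 6.

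## 2 Inexact-Newton steps for a known partition

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm or its subordinate matrix norm, and the constants in $O(\cdot)$ are absolute.

The graph $G$ of $A=[a_{ij}]$ has vertices $1,\ldots,n$ and an arc $j\to i$ whenever $i\ne j$ and $a_{ij}\ne0$. Every vertex is considered reachable from itself. The subgraph induced by a set $U$ is denoted $G[U]$.

An ordered partition $(C_1,\ldots,C_s)$ of a set $U$ of vertices is *admissible* if no arc goes from a later class to an earlier one. Equivalently, the blocks $A_{pq}$ with rows in $C_p$ and columns in $C_q$ vanish for $q>p$. A *block triangular form* of $A$ is an admissible partition of all the vertices into the strong components of $G$. We use two assumptions.

**(A1)** $\|A\|\le M$ and $\|A^{-1}\|\le M$. In particular, $M\ge1$.

**(A2)** Every strong component of $G$ has at most $b$ vertices.

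A *$\tau$-product* takes a vector $v$ and returns some $y$ with $\|y-Av\|\le\tau\|v\|$. If $A=F'(x)$ and $F'$ has Lipschitz constant $L$ within distance $h$ of $x$, then

$$y=\frac{\|v\|}{h}\Big(F\big(x+h\,v/\|v\|\big)-F(x)\Big) \tag{4}$$

is a $\tau$-product with $\tau=Lh/2$.

The first lemma says that one product can act on all the diagonal blocks at once, with a different vector for each. The earlier blocks are scaled down until the later ones no longer feel them.

**Lemma 1** *Let $\|A\|\le M$, let $(C_1,\ldots,C_s)$ be admissible, and let $0<\delta\le1/2$ and $\tau\le M\delta^s$. Given vectors $v_p\in\mathbb R^{C_p}$ with $\|v_p\|\le1$, one $\tau$-product yields vectors $u_p$ such that*

$$\|u_p-A_{pp}v_p\|\le4M\delta,\qquad p=1,\ldots,s.$$

*Proof.* Let $v$ equal $\delta^{s-p}v_p$ on $C_p$ and zero outside the classes. Then $\|v\|\le2$. If $y$ is the answer, put $u_p=\delta^{p-s}y_p$. Since $A_{pq}=0$ for $q>p$,

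$$\|u_p-A_{pp}v_p\|\le M\sum_{q<p}\delta^{p-q}+2\tau\delta^{p-s}\le4M\delta.\qquad\square$$

By this lemma, the cost of learning the diagonal blocks is their size. The cost of forward substitution is their number. The following algorithm balances the two.

**Algorithm GFS** (graded forward substitution)

The data are $c$, $M$, $\eta\in(0,1)$ and an admissible partition of all the vertices into classes of size at most $b$. Set $\delta=\eta/(10M^2\sqrt n)$.

**Step 1.** Merge consecutive classes into groups $C_1,\ldots,C_s$, closing a group as soon as it has at least $\sqrt n$ vertices. Then

$$|C_p|<b+\sqrt n,\qquad s-1<\sqrt n. \tag{5}$$

**Step 2.** For $t=1,\ldots,\max_p|C_p|$, apply Lemma 1 with $v_p$ the $t$-th coordinate vector of $\mathbb R^{C_p}$, or $v_p=0$ if $|C_p|<t$. The results are the columns of matrices $\tilde A_{pp}$.

**Step 3.** Set $d_1=\tilde A_{11}^{-1}c_1$. For $p=2,\ldots,s$, take a product $y$ with the vector $(d_1,\ldots,d_{p-1},0,\ldots,0)$ and set

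$$d_p=\tilde A_{pp}^{-1}(c_p-y_p).$$

If some $\tilde A_{pp}$ is singular, return $d=0$.

**Theorem 1** *Algorithm GFS uses fewer than $b+2\sqrt n$ products. If (A1) holds and $\tau\le\delta^{\sqrt n+1}$, its output satisfies (3).*

*Proof.* The count follows from (5). By Lemma 1,

$$\|\tilde A_{pp}-A_{pp}\|\le4M\delta\sqrt n<1/M.$$

The matrix $A_{pp}^{-1}$ is a diagonal block of $A^{-1}$, so its norm is at most $M$. Hence $\tilde A_{pp}$ is nonsingular.

Let $r=Ad-c$. By Step 3, $r_p$ differs from $(A_{pp}-\tilde A_{pp})d_p$ by a vector of norm at most $\tau\|d\|$. Therefore

$$\|r\|\le(4M\delta\sqrt n+\tau\sqrt s)\|d\|\le5M\delta\sqrt n\,\|d\|.$$

Since $\|d\|\le M(\|c\|+\|r\|)$, we get $\|r\|\le\frac\eta2(\|c\|+\|r\|)$, which implies (3). $\square$

**Remarks.** GMRES does not share this behavior. Let $A$ have ones on the diagonal, $-2$ on the subdiagonal and zeros elsewhere, and let $c=e_1$. Starting from zero, the first $n-1$ iterates $d$ have last coordinate zero. Then $Ad$ is orthogonal to $(1,\frac12,\frac14,\ldots)$, and $\|Ad-c\|>\sqrt3/2$.

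A smaller range of scales gives a proportionally smaller gain. For an integer $p$ with $b\le p\le\sqrt n$, close the groups at size $p$ and apply Step 2 to $p$ consecutive groups at a time. The same proof gives (3) with $O(n/p)$ products, provided that $\tau\le\delta^p$.

## 3 Finding the partition

We now suppose that the partition is unknown. To recognize the arcs of $G$ we need the following assumption, which will be removed in Theorem 3.

**(A3)** $\|A\|\le M$, and every nonzero entry of $A$ has modulus at least $\theta$, where $M\ge1\ge\theta>0$ are given.

A *label query* takes a function $\ell:\{1,\ldots,n\}\to\{0,\ldots,2n\}$ and returns

$$\ell^+(i)=\max\{\ell(j): j=i\ \text{ or }\ j\to i\},\qquad i=1,\ldots,n.$$

Such a query can be read from the orders of magnitude in one product.

**Lemma 2** *Assume (A3) and let $\gamma\in(0,1)$. Put $\rho=\gamma\theta/(2n)$ and $R=3nM/\rho$. If $\tau\le\rho/(nR^{2n})$, one $\tau$-product answers a label query correctly with probability at least $1-\gamma$.*

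*Proof.* Take $v_j=\xi_jR^{\ell(j)}$, with the $\xi_j$ independent and uniform in $[-1,1]$. The answer $y$ has error at most $\rho$.

For a nonzero row $i$, let $l$ be the largest label of a column in which that row is nonzero. Then $|(Av)_i|\le nMR^l$. Fix all the $\xi_j$ except that of one such column with label $l$. Then $(Av)_i$ is uniform on an interval of length at least $2\theta R^l$, so $|(Av)_i|\ge2\rho R^l$ except with probability $\gamma/n$. Thus, with probability at least $1-\gamma$, all nonzero rows satisfy

$$\rho R^l\le|y_i|<\rho R^{l+1}.$$

This determines $l$. Zero rows have $|y_i|\le\rho$, and we assign $l=0$ whenever $|y_i|<\rho R$. Finally, $\ell^+(i)=\max\{\ell(i),l\}$. $\square$

In the next three lemmas we count label queries and suppose that they are answered correctly.

Given an admissible partition of $U$, a *random labeling* gives the vertices of $U$ the labels $1,\ldots,|U|$, increasing from class to class and in uniformly random order inside each class. Vertices outside $U$ get the label $0$. An arc is *internal* if both its ends lie in the same class. Random labelings reveal the internal arcs at vertices that have few of them.

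**Lemma 3** *Given an admissible partition, $\lceil2b\ln(20n^2)\rceil$ label queries produce a list of internal arcs. With probability at least $19/20$, the list contains all the internal arcs into each vertex that receives fewer than $2b$ of them.*

*Proof.* Query independent random labelings, and list $j\to i$ whenever $i\in U$, $j\ne i$ and $\ell^+(i)=\ell(j)$. An arc that enters $i$ from outside its class starts at a label smaller than $\ell(i)$, so the listed arcs are internal. If $i$ receives fewer than $2b$ internal arcs, each of them is listed with probability at least $1/(2b)$ per query. It is therefore missed with probability at most $1/(20n^2)$. $\square$

The next algorithm refines a partition by letting the largest labels spread along the arcs. Waiting until the labels settle could take $n$ queries. We stop at a random time instead, and set aside the vertices whose labels are about to change.

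**Algorithm SORT**

Put $D=\lceil\sqrt n\rceil$, $S=\lceil\log_2(20n^2)\rceil$ and $r_\sigma=(S-\sigma)D+1$ for $0\le\sigma\le S$. Start with $U=\{1,\ldots,n\}$ as a single class. For $\sigma=1,\ldots,S$, perform the following steps.

**Step 1.** Draw a random labeling $\ell^0$ and, independently, a uniform integer $T$ with $r_\sigma\le T<r_{\sigma-1}$.

**Step 2.** For $t=0,\ldots,T$, let $\ell^{t+1}$ equal $(\ell^t)^+$ on $U$ and $0$ elsewhere.

**Step 3.** Remove from $U$ the vertices with $\ell^{T+1}(i)\ne\ell^T(i)$. The new classes are the level sets of $\ell^T$ on the remaining vertices, in increasing order of label.

**Lemma 4** *Assume (A2). Algorithm SORT uses $O(\sqrt n\log^2n)$ label queries and ends with an admissible partition of $U$. The set $Y$ of removed vertices satisfies $\mathbb E|Y|\le\sqrt n\ln n$. With probability at least $19/20$, every vertex of $U$ receives fewer than $2b$ internal arcs.*

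*Proof.* The number of queries is at most $Sr_0$. If $j\to i$ and both vertices survive Step 3, then $\ell^T(j)\le\ell^{T+1}(i)=\ell^T(i)$. So each new partition is admissible.

Let $B_\sigma(i,t)$ be the set of vertices from which $i$ can be reached by a path of length at most $t$ inside its class after stage $\sigma$. During stage $\sigma$, labels from earlier classes are too small to matter. By induction on $t$,

$$\ell^t(i)=\max\{\ell^0(j):j\in B_{\sigma-1}(i,t)\}. \tag{6}$$

In particular, each new class lies inside an old one.

Fix $i$. Put $\nu_\sigma=|B_\sigma(i,r_\sigma)|$ if $i$ is in $U$ after stage $\sigma$, and $\nu_\sigma=1$ otherwise. Condition on the first $\sigma-1$ stages, suppose that $i$ is still in $U$, and write $\beta_t=|B_{\sigma-1}(i,t)|$.

*Removals.* By (6), the probability that $i$ is removed at stage $\sigma$ is

$$\frac1D\sum_{t=r_\sigma}^{r_{\sigma-1}-1}\Big(1-\frac{\beta_t}{\beta_{t+1}}\Big)\le\frac1D\ln\frac{\beta_{r_{\sigma-1}}}{\beta_{r_\sigma}}.$$

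We have $\beta_{r_{\sigma-1}}=\nu_{\sigma-1}$ and, in every outcome, $\nu_\sigma\le\beta_{r_\sigma}$. So this probability is at most the conditional expectation of $(\ln\nu_{\sigma-1}-\ln\nu_\sigma)/D$. Summing over the stages gives $\mathbb P(i\in Y)\le(\ln n)/D$.

*Internal arcs.* Condition also on $T$, and let $B=B_{\sigma-1}(i,T)$, so that $|B|\le\nu_{\sigma-1}$. The vertex $p$ of $B$ with the largest label $\ell^0$ is uniform in $B$. If $i$ survives, (6) shows that its whole new class is reachable from $p$. Also $B_\sigma(i,r_\sigma)\subset B$.

List $B$ in the order of a fixed block triangular form. If $p$ is the $q$-th vertex from the end of the list, at most $q+b-1$ vertices of $B$ are reachable from it. Hence, with $\lambda=(|B|-2b)_+$,

$$(\nu_\sigma-2b)_+\le f(q):=\min\{\lambda,\ (q-b-1)_+\}.$$

If $q+q'=|B|+1$, then $(q-b-1)+(q'-b-1)<\lambda$, and so $f(q)+f(q')\le\lambda$. Thus the mean of $f$ is at most $\lambda/2$. It follows that

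$$\mathbb E(\nu_\sigma-2b)_+\le\tfrac12\,\mathbb E(\nu_{\sigma-1}-2b)_+ .$$

Therefore $\mathbb P(\nu_S>2b)\le n2^{-S}\le1/(20n)$. Since $r_S=1$, a surviving vertex $i$ receives exactly $\nu_S-1$ internal arcs. A union bound over $i$ finishes the proof. $\square$

To put the vertices of $Y$ back, we must know what can be reached from each of them. One search takes about $\sqrt n$ queries, so running the searches one after another would cost about $n$. The following lemma runs them in a pipeline.

**Lemma 5** *Suppose that an admissible partition of $U$ into classes of size at most $b$ is given, together with sets $X_1,\ldots,X_r\subset U$. The $r$ sets of vertices reachable from them in $G[U]$ can be found with $O(b+(r+\sqrt n)\log n)$ label queries.*

*Proof.* For a set $Z$, let $Z^+$ consist of $Z$ and the heads of the arcs that start in $Z$. Let $(E_1,\ldots,E_u)$ be admissible and $Z_p\subset E_p$. Give the label $2p$ to $Z_p$, the label $2p-1$ to $E_p\setminus Z_p$, and $0$ to all other vertices. This single query finds $Z_p^+\cap E_p$ for every $p$. We call it a *split query*.

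Merge the given classes into groups $C_1,\ldots,C_s$ satisfying (5). Fewer than $b+\sqrt n$ split queries, each with at most one vertex per group, find all the arcs inside the groups.

Search number $a$ keeps a set of marked vertices, initially $X_a$. For $p=1,\ldots,s$, with $2^h$ the largest power of two dividing $p$, it *visits* $C_p$ as follows.

1. It marks the vertices that can be reached inside $C_p$ from marked vertices of $C_p$. No query is needed.
2. It marks the vertices of $C_{p+1}\cup\cdots\cup C_{p+2^h}$ that receive an arc from a marked vertex of $C_{p-2^h+1}\cup\cdots\cup C_p$. Groups beyond $C_s$ are empty.

Let $q<q'$, and let $p$ be an integer in $[q,q')$ divisible by the largest possible power $2^h$. The numbers $p\pm2^h$ are divisible by $2^{h+1}$, so $p-2^h<q$ and $p+2^h\ge q'$. The arcs from $C_q$ to $C_{q'}$ are therefore followed during the visit to $C_p$. By induction on $q'$, the search marks exactly the reachable vertices of $C_{q'}$.

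Now let search $a$ visit $C_p$ at time $a+p$. At any one time, different searches visit different groups. For a fixed $h$, the intervals $(p-2^h,p+2^h]$, with $p$ an odd multiple of $2^h$, are disjoint. The corresponding unions of groups form an admissible partition. So one split query carries out item 2 for all the searches that have this value of $h$. The total number of these queries is at most $(r+s)(1+\log_2s)$. $\square$

We can now assemble the block triangular form.

**Theorem 2** *Assume (A2) and (A3). There are a randomized method and a tolerance $\tau>0$, depending only on $n,M,\theta$, such that $O(b\log n+\sqrt n\log^2n)$ $\tau$-products give a block triangular form of $A$ with probability at least $3/4$.*

*Proof.* Run Algorithm SORT and apply Lemma 3 to the resulting partition. By Lemmas 3 and 4 and Markov's inequality, except with probability $3/20$, we have $|Y|\le20\sqrt n\ln n$ and we know all the internal arcs. These arcs give the strong components of $G[U]$ in an admissible order.

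For each $y\in Y$, one query gives $\{y\}^+$. By Lemma 5, $O(b+\sqrt n\log^2n)$ queries give, for all $y$, the set $W_y$ of vertices reachable in $G[U]$ from $\{y\}^+\cap U$. One more query for each $y$ gives $(W_y\cup\{y\})^+$. This is the set of vertices reachable from $y$ by a path with no interior vertex in $Y$. By concatenating such paths we obtain, without further queries, the sets

$$Y(i)=\{y\in Y:\ i\text{ is reachable from }y\text{ in }G\},\qquad i=1,\ldots,n.$$

Put vertices with the same set $Y(i)$ in one class, and order the classes by increasing $|Y(i)|$, breaking ties arbitrarily. An arc $j\to i$ implies $Y(j)\subset Y(i)$. So this partition is admissible, and each class is a union of strong components of $G$. Apply Lemma 3 to it.

Suppose that a class $E$ contains a vertex $y\in Y$, and let $K$ be the strong component of $y$. All of $E$ is reachable from each vertex of $E\cap Y$. Hence $K$ contains $E\cap Y$, and every arc from $E$ into $K$ starts in $K$. Each vertex of $K$ thus receives fewer than $b$ internal arcs, and Lemma 3 lists them all. Consequently $K$ is the set of vertices from which $y$ can be reached along listed arcs. We put $K$ first in $E$.

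The remaining strong components, in this class and in the classes that avoid $Y$, are strong components of $G[U]$. Inside each class we arrange them in the order already found. The result is a block triangular form.

The number of label queries is $O(b\log n+\sqrt n\log^2n)$; in unsuccessful runs we stop when this budget is exhausted. The failure probabilities so far add up to $4/20$. We answer the queries by Lemma 2 with $\gamma=1/(20q)$, where $q$ is the budget for $b=n$. This adds at most $1/20$. $\square$

For solving (3), very small entries are harmless. A random choice of threshold lets us dispense with (A3).

**Theorem 3** *Assume (A1) and (A2), and let $\eta\in(0,1)$. There are a randomized method and a tolerance $\tau>0$, depending only on $n,M,\eta$, with the following property. Given $c,b,M,\eta$, but no partition, the method uses $O(b\log n+\sqrt n\log^2n)$ $\tau$-products, and its output satisfies (3) with probability at least $2/3$.*

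*Proof.* Let $\tau_*(\theta)$ be the smaller of the tolerance of Theorem 2 for $(2M,\theta)$ and that of Theorem 1 for $(2M,\eta/2)$. Define

$$\theta_0=\frac{\eta}{6nM},\qquad\theta_{j+1}=\min\Big\{\frac{\theta_j}2,\ \frac{\tau_*(\theta_j)}{2n}\Big\},\qquad\tau=\theta_{12n^2}.$$

Draw $J$ uniformly from $\{0,\ldots,12n^2-1\}$. With probability at least $11/12$, no entry of $A$ has modulus in $[\theta_{J+1},\theta_J)$. Suppose that this is so.

Let $A'$ be obtained by setting to zero the entries of modulus less than $\theta_J$. Then $\|A-A'\|\le n\theta_{J+1}\le\eta/(6M)$. Hence $A'$ satisfies (A1)–(A3) with $2M$, $b$ and $\theta_J$. Moreover, a $\tau$-product with $A$ is a $\tau_*(\theta_J)$-product with $A'$.

We apply Theorem 2 to $A'$, and then Algorithm GFS, returning $d=0$ if no partition into classes of size at most $b$ was found. With probability at least $3/4$ this gives $\|A'd-c\|\le\frac\eta2\|c\|$. In that case $\|d\|\le3M\|c\|$, so $\|(A-A')d\|\le\frac\eta2\|c\|$ and (3) holds. $\square$

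## 4 Lower bounds

In this section products are exact. A *method* chooses each vector, and finally its output $d$, as an arbitrary measurable function of the previous answers and of its own random choices. For $F(x)=Ax-c$, an evaluation of $F$ is the same as a product. So the bounds apply to every derivative-free method that has to reduce $\|F\|$ by the factor $\eta$, starting from $x=0$.

The hard instances are chains of random orthogonal matrices. The next lemma limits how far a vector can be followed along such a chain.

**Lemma 6** *Let $Q_1,\ldots,Q_{w-1}$ be independent and uniformly distributed orthogonal matrices of order $w$. Let $z_1$ be a fixed unit vector and $z_{i+1}=Q_iz_i$. In each of $k<w$ rounds, a method chooses vectors $v_1,\ldots,v_{w-1}$ and receives all the $Q_iv_i$. If $\mu_i$ is the conditional expectation of $z_i$ given what the method knows at the end, then*

$$\mathbb E\sum_{i=1}^w\|\mu_i\|^2\le1+k+\frac{wk}{w-k}.$$

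*Proof.* Fix the random choices of the method. We may suppose that each vector submitted to $Q_i$ has norm one and is orthogonal to those submitted to $Q_i$ before. Inside a round we reveal the answers one at a time, in the order $i=w-1,\ldots,1$.

At any moment, let $H_i$ be the sum of $gv^T$ over the pairs $g=Q_iv$ revealed so far, and let $P_i=I-H_iH_i^T$. Each query is a function of earlier answers. So, conditionally on the answers, the $Q_i$ are independent and uniform among the orthogonal matrices that agree with the revealed pairs. Hence the conditional mean of $Q_i$ is $H_i$, and the current conditional means of the $z_i$ satisfy

$$\mu_1=z_1,\qquad\mu_{i+1}=H_i\mu_i.$$

The next answer $g$ from $Q_i$ is uniform on the unit sphere of the range of $P_i$. So $\mathbb Eg=0$ and $\mathbb Egg^T=P_i/\operatorname{tr}P_i$.

Define $N_w=0$ and, for $i<w$,

$$N_i=H_i^T(I+N_{i+1})H_i,\qquad\gamma_i=\frac{\operatorname{tr}(P_iN_{i+1})}{\operatorname{tr}P_i}\ge0.$$

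We follow the two quantities

$$\Psi=\sum_{i=1}^w\|\mu_i\|^2,\qquad\Gamma=\sum_{i=1}^{w-1}\gamma_i\|\mu_{i+1}\|^2.$$

Initially $\Psi=1$ and $\Gamma=0$.

Suppose that $g=Q_jv$ is revealed, and put $a=v^T\mu_j$. Then $H_j$ receives the increment $gv^T$ and $\mu_{j+1}$ the increment $ag$, both of mean zero. Since

$$\Psi=\sum_{i\le j}\|\mu_i\|^2+\mu_{j+1}^T(I+N_{j+1})\mu_{j+1},$$

the expected increment of $\Psi$ is $a^2(1+\gamma_j)$. For the $i$-th term of $\Gamma$ there are three cases.

- If $i>j$, then $\gamma_i$ is unchanged and $\mu_{i+1}$ receives an increment of mean zero. The term does not decrease in expectation.
- If $i<j$, then $\mu_{i+1}$ and $P_i$ are unchanged. In terms of the Frobenius norm, $\operatorname{tr}(P_iN_{i+1})=\sum_{l>i}\|H_l\cdots H_{i+1}P_i\|_F^2$, which is convex in $H_j$. Again the term does not decrease in expectation.
- If $i=j$, then $\|\mu_{j+1}\|^2$ grows by exactly $a^2$, because $g$ is orthogonal to the old range of $H_j$. The new $\gamma_j$ has mean $(\gamma_j\operatorname{tr}P_j-\gamma_j)/(\operatorname{tr}P_j-1)=\gamma_j$. The expected increment of the term is $a^2\gamma_j$.

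Thus the expected increment of $\Psi-\Gamma$ is at most $a^2$.

By the order of the revelations, $\mu_j$ and $H_j$ still have the values they had at the start of the round. Since $v$ is orthogonal to the earlier queries, $a^2\le\|\mu_j\|^2-\|\mu_{j+1}\|^2$ for those values. Summing over $j$ gives at most $1$ per round. So $\mathbb E\Psi\le1+k+\mathbb E\Gamma$ at the end.

At that time $\operatorname{tr}P_i=w-k$, and the definition of $N_i$ gives

$$\operatorname{tr}N_i=k+\operatorname{tr}N_{i+1}-(w-k)\gamma_i.$$

Summing over $i$ yields $(w-k)\sum_i\gamma_i\le wk$. Since $\|\mu_i\|\le1$, we conclude that $\Gamma\le wk/(w-k)$. $\square$

It follows that Theorem 1 has the right order for every partition.

**Theorem 4** *Fix an ordered partition of $\{1,\ldots,n\}$ whose largest class has size $b$, and let $M\ge2^{\sqrt n+1}$. Suppose that a method uses at most $k$ products and satisfies (3) with $\eta=1/2$, with probability at least $2/3$, for every $c$ and every $A$ that satisfies (A1) and for which this partition is admissible. Then*

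$$k\ge\max\{b/2,\ \sqrt n/75\}-1.$$

*Proof.* Number the vertices in the order of the partition, and let $w=\lfloor\sqrt n\rfloor$. With the notation of Lemma 6, let $Ad=c$ be the system

$$d_1=z_1,\qquad d_{i+1}-2Q_id_i=0\quad(1\le i<w),$$

completed by an identity block with zero right-hand side. The matrix is unit lower triangular, so the partition is admissible. Also $\|A\|\le3$ and $\|A^{-1}\|\le2^w$. A product with $A$ can be computed from one round of Lemma 6.

If the residual $r=Ad-c$ has norm at most $1/2$, then for every $i$,

$$\|2^{1-i}d_i-z_i\|\le\sum_{j\le i}2^{1-j}\|r_j\|\le1/\sqrt3.$$

Let $u_i$ be the unit vector in the direction of $d_i$, chosen arbitrarily if $d_i=0$. In a successful run $u_i^Tz_i\ge\sqrt{2/3}$, and always $u_i^Tz_i\ge-1$. Hence

$$\mathbb E\|\mu_i\|\ge\mathbb E\,u_i^T\mu_i=\mathbb E\,u_i^Tz_i\ge\tfrac23\sqrt{2/3}-\tfrac13>\tfrac15.$$

If $k\le w/2$, Lemma 6 gives $w/25\le1+3k$. In this case, and also when $k>w/2$, we get $k\ge\sqrt n/75-1$.

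For the other bound we may suppose that $k<b$. Let $A$ be a uniformly distributed orthogonal matrix $Q$ on the largest class and the identity elsewhere. Let $c$ be a unit vector supported on that class. Count the output as one more query, and orthonormalize the queries to $Q$. The answers form a uniformly distributed frame of $k+1$ vectors in $\mathbb R^b$. The squared norm of the projection of $c$ on their span has mean $(k+1)/b$. In a successful run it is at least $3/4$. So $(k+1)/b\ge1/2$. $\square$

**Remark.** The large value of $M$ serves only to accommodate a constant forcing term. With $Q_i$ in place of $2Q_i$ we have $\|d_i-z_i\|\le\sqrt w\|r\|$, and the same bound follows for $M\ge\max\{2,\sqrt n\}$ and $\eta=\frac12n^{-1/4}$.

The count in Theorem 1 does not depend on $\eta>0$. The next theorem shows that it nevertheless fails at $\eta=0$.

**Theorem 5** *Let $c=(1,\ldots,1)$. For every method that uses at most $n-2$ products, there is a lower triangular $A$ with $\|A-I\|\le1/2$ for which the output differs from $A^{-1}c$ with probability one.*

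*Proof.* First let the entries of $A$ on and below the diagonal be independent standard normal variables, and put $x=A^{-1}c$. Fix the random choices of the method and count its output as a last query. Let $V_t$ be the span of the first $t$ queries, and $\pi_i$ the projection on the first $i$ coordinates. We claim that, almost surely, for all $i$ and $t$,

$$\pi_ix\in\pi_iV_t\quad\Longrightarrow\quad e_i\in\pi_iV_t. \tag{7}$$

Since $\pi_ix\ne0$, it is enough to exclude, for each $t\ge1$, the event that $\pi_ix\in\pi_iV_t\setminus\pi_iV_{t-1}$ and $e_i\notin\pi_iV_t$. Condition on the first $t-1$ answers and the first $i-1$ rows of $A$. These determine $V_t$ and $\pi_{i-1}x$. If $e_i\notin\pi_iV_t$, there is at most one $u\in\pi_iV_t$ with $\pi_{i-1}u=\pi_{i-1}x$. The event requires $u\notin\pi_iV_{t-1}$ and $\sum_{j\le i}a_{ij}u_j=1$. But the component of row $i$ orthogonal to $\pi_iV_{t-1}$ is still standard normal, so this sum has a continuous distribution. This proves (7).

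If the output equals $x$, then (7) shows that the final span contains, for each $i$, a vector whose first nonzero entry is in position $i$. Its dimension is then $n$, which is impossible with $n-1$ queries. So the method fails almost surely. This remains true after conditioning on $\|A-I\|\le1/2$, an event of positive probability. Fubini's theorem gives the required matrix. $\square$

Finally, the randomization in Theorem 3 cannot be avoided.

**Theorem 6** *Let $M\ge2^n$. A deterministic method that satisfies (3) for all $c$ and all $A$ satisfying (A1) and (A2) with $b=1$ uses at least $(1-\eta^2)n-1$ products in the worst case.*

*Proof.* Take $c=(1,\ldots,1)$. We construct vectors $v^1,v^2,\ldots$ that span the queries, together with distinct indices $j_1,j_2,\ldots$, such that

$$v^t_{j_t}=1,\qquad v^t_{j_u}=0\quad(u<t),\qquad\max_j|v^t_j|\le1.$$

From each new query we subtract the combination of the existing $v^t$ that makes it vanish at the existing indices. If the remainder is nonzero, we divide it by an entry of largest modulus. This gives the next vector and the next index. We answer according to the linear map $v^t\mapsto e_{j_t}$.

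After $k$ products we treat the output $d$ as one more query. Then we complete the list of indices in any order, with $v^t=e_{j_t}$ for the new ones. Let $V$ be the matrix whose column $j_t$ is $v^t$. In the order $j_1,\ldots,j_n$ it is unit lower triangular, with entries of modulus at most one.

So $A=V^{-1}$ is triangular in this order and agrees with all the answers. Its absolute row and column sums are at most $2^{n-1}$, and $\|V\|\le n$. Thus (A1) and (A2) hold. Since $Ad$ has at most $k+1$ nonzero entries, $\|Ad-c\|^2\ge n-k-1$. The result follows from (3). $\square$

## 5 Global convergence

We return to (1), with an arbitrary initial point $x^0$, under the following assumption.

**(A4)** $F$ is differentiable and $F'$ is locally Lipschitz. The set $\Omega=\{x:\|F(x)\|\le\|F(x^0)\|\}$ is bounded. For every $x\in\Omega$, the matrix $F'(x)$ is nonsingular and satisfies (A2).

The algorithm below is given only the values of $F$. It does not need $b$, a partition or any of the constants of the problem. Its acceptance test is of the kind analyzed in [9].

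**Algorithm GJF** (global Jacobian-free method)

Set $\alpha_0=1$. Given $x^k$ with $c=-F(x^k)\ne0$, perform the following steps.

**Step 1.** Put $M_k=k+1$ and $\eta_k=\min\{1/6,\|c\|\}$. Let $\tau_k$ be the least of $\eta_k/(2M_k)$ and the tolerances of Theorems 1 and 3 for $(M_k,\eta_k)$. Compute all products by (4), with $x=x^k$ and $h=\tau_k/M_k$.

**Step 2.** For $j=0,\ldots,k$, run the method of Theorem 3 with $M_k$, $\eta_k$ and

$$b_j=\min\{n,\ 2^j\lceil\sqrt n\ln n\rceil\}.$$

Take one more product $y$ with its output $d$, and leave the loop as soon as

$$\|d\|\le2M_k\|c\|\quad\text{and}\quad\|y-c\|\le2\eta_k\|c\|. \tag{8}$$

If the partition (2) is known, make a single attempt with Algorithm GFS instead. If no attempt passes (8), set $d=0$.

**Step 3.** If

$$\|F(x^k+\alpha_kd)\|\le(1-\alpha_k/4)\|F(x^k)\|,$$

set $x^{k+1}=x^k+\alpha_kd$ and $\alpha_{k+1}=\min\{1,2\alpha_k\}$. Otherwise set $x^{k+1}=x^k$ and $\alpha_{k+1}=\alpha_k/2$.

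**Theorem 7** *Assume (A4). With probability one, Algorithm GJF either stops at a solution of (1) or converges q-quadratically to one. There is $k_0$, depending only on $F$ and $x^0$, such that each iteration $k\ge k_0$ uses $O(b\log n+\sqrt n\log^2n)$ evaluations of $F$ in expectation. If a partition (2) with blocks of order at most $b$ is known, the algorithm is deterministic and each iteration uses fewer than $b+2\sqrt n+2$ new evaluations.*

*Proof.* All the iterates lie in $\Omega$. Let $\bar M$ bound $\|F'\|$ and $\|(F')^{-1}\|$ on $\Omega$. Let $L>0$ be a Lipschitz constant of $F'$ on a ball that contains all points within distance $1+2\bar M\|F(x^0)\|$ of $\Omega$. Choose $k_0$ with $M_{k_0}\ge\max\{\bar M,L\}$, and let $k\ge k_0$.

Then (4) gives $\tau_k$-products with $A=F'(x^k)$, and (A1) holds with $M_k$. Since $2M_k\tau_k\le\eta_k$, a vector that satisfies (3) with $\eta_k$ passes (8). Conversely, a vector that passes (8) satisfies

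$$\|Ad-c\|\le3\eta_k\|c\|,\qquad\|d\|\le\tfrac32\bar M\|c\|. \tag{9}$$

Let $j^*$ be the first index with $b_{j^*}\ge b$. By Theorem 3, attempt $j$ costs $O(2^j\sqrt n\log^2n)$ evaluations, and attempt $j^*+t$ is made with probability at most $3^{-t}$. This gives the expected cost. The count for a known partition follows from Theorem 1.

The probabilities that all the attempts of iteration $k$ fail are summable in $k$. By the Borel–Cantelli lemma, almost surely (9) holds for all large $k$. Writing $f_k=\|F(x^k)\|$ and $C=\frac98L\bar M^2$, we then have

$$\|F(x^k+\alpha d)\|\le(1-\alpha+3\alpha\eta_k)f_k+C\alpha^2f_k^2,\qquad0\le\alpha\le1. \tag{10}$$

Since $3\eta_k\le1/2$, the step is accepted whenever $C\alpha_kf_k\le1/4$. As $f_k\le f_0$, the $\alpha_k$ stay away from zero and infinitely many steps are accepted. Hence $f_k\to0$.

It follows that, eventually, every step is accepted and $\alpha_k=1$. By (10) and $\eta_k\le f_k$,

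$$f_{k+1}\le(3+C)f_k^2.$$

By (9) the steps are summable, so $x^k$ tends to a point $x^*$ with $F(x^*)=0$. Since $F'(x^*)$ is nonsingular, $f_k$ and $\|x^k-x^*\|$ are comparable for large $k$. The convergence is therefore q-quadratic. $\square$

## 6 Conclusions

When $F$ can only be evaluated as a whole, the worst-case cost of an Inexact-Newton step for a reducible system with known blocks is of order $b+\sqrt n$. Not knowing the blocks costs at most logarithmic factors, provided that the method is randomized.

This also bears on the choice between one and several iterations per block raised in [16]. Either strategy passes through the blocks one at a time, and so spends at least $m$ evaluations per pass in our model. For $b\ll\sqrt n$ this is far from optimal. It is better to merge the blocks into groups of about $\sqrt n$ unknowns, to linearize all the groups simultaneously, and only then to proceed in order.

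Three limitations should be kept in mind.

1. The results count evaluations in real arithmetic. The vectors of Algorithm GFS range over a factor of about $\delta^{-\sqrt n}$, and the tolerance in Theorem 3 is far smaller still. We do not claim that the methods are practical in fixed precision. The remarks after Theorem 1 give one trade-off between range and number of products, and we do not know whether it is the best.

2. Equations and unknowns are renumbered by the same permutation. The case in which their pairing is also unknown is not covered.

3. Theorem 4 shows that the total cost in Theorem 3 is optimal up to logarithms. It does not show that finding the block triangular form, by itself, requires $\sqrt n$ products. That question remains open, as does the need for the logarithmic factors.
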